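# The Gain from Pair Splitting in Maximum Commonality Problems: Load-Dependent Bounds

Claude

*Autonomous unpublished manuscript*

In pair programming, two developers write each module of a software system, and integration is easier when related modules have developers in common. Dawande, Kumar, Mookerjee, and Sriskandarajah (2008) studied the maximization of this commonality when no developer may take more than $T$ modules and the number of developers is unrestricted. They proved that letting developers change partners multiplies the optimum by at most $\frac32$, with equality for an instance with $T=2$.

We show that this factor can be lowered for every $T\ge3$. For $T=3$, the worst-case factor over all unweighted graphs is exactly $\frac54$. For every $T\ge3$, it lies between $\frac32-\frac{39}{T}$ and $\frac32-\frac1{91T}$, so its distance from $\frac32$ is of order exactly $1/T$. For teams of $r$ developers, the supremum of the factor over all graphs and all $T$ is $2-\frac1r$. For pairs, the exact factor for each $T\ge4$ remains open.

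*Key words:* pair programming; graph partitioning; worst-case analysis; randomized rounding

## 1. Introduction—The Value of Pair Splitting

A manager who adopts pair programming must decide whether pairs stay together throughout a project. Fixed pairs learn each other's habits only once. Changing partners, known as *pair splitting*, gives more freedom to place the same developer on related modules. To weigh the two policies, the manager needs to know how much that freedom can be worth.

Dawande et al. (2008) measure its worth by *commonality*, the number of developers shared by two related modules, summed over all related pairs. Their Theorem 3 bounds the gain from splitting by 50%. However, their tight examples allow each developer only two modules. We ask how the gain depends on the permitted load $T$.

### 1.1. Commonality and Graph Partitioning

Without splitting, the problem is to partition a graph into groups of bounded size while keeping as many edges as possible inside groups. Levinger et al. (2024) give approximation algorithms for this problem in the language of coalition formation. An assignment with splitting is a half-integral solution of the linear program that has one variable for each possible group. Bounding the gain therefore amounts to rounding such a solution.

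The standard method processes the fractional groups in random order. It goes back to Kleinberg and Tardos (2002), and Langberg et al. (2006) use it to maximize the number of uncut edges. Cao et al. (2024, Lemma 6) analyze it for correlation clustering, and Ma et al. (2026, Lemma 2) do so with bounded cluster sizes. In our setting, this analysis recovers the factor $\frac32$ for every $T$. The stronger guarantees in the last two papers concern a different objective, minimizing disagreements. We know of no earlier bound below $\frac32$ on general graphs for any $T\ge3$.

Our lower bound for large $T$ uses the line graph of a complete graph, which Cao et al. (2024) use to prove an integrality gap for their objective. Our contribution there is an estimate, for groups of bounded size, with relative error $O(1/T)$.

### 1.2. Summary of Results

Let $\rho(T)$ be the worst-case ratio, over unweighted graphs, of the maximum commonalities with and without pair splitting.

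(1) For $T=3$, we prove that $\rho(3)=\frac54$.

(2) For every $T\ge3$,

 (a) we prove that $\rho(T)\le\frac32-\frac1{91T}$;

 (b) we prove that $\rho(T)\ge\frac32-\frac{39}{T}$, so the improvement in (a) has the best possible order.

(3) For teams of $r\ge2$ developers, we show that the factor $2-\frac1r$ given by standard rounding is the best bound valid for all graphs and all $T$.

Section 2 defines the problems and gives examples. Sections 3, 4, and 5 prove results (1), (2), and (3), respectively. Section 6 lists open questions.

## 2. Problem Description

We use the maximum commonality assignment problem (MCAP) of Dawande et al. (2008).

**Instance.** A simple graph $G(V,E)$, whose nodes are modules, and an integer $T\ge2$.

**Solution.** Two distinct developers for each module, with no developer used on more than $T$ modules. Any number of developers may be used.

**Objective Function.** Maximize $W=\sum_{e\in E}C_e$, where $C_e$ counts the developers assigned to both endpoints of $e$.

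Problem $\mathrm{MCAP}^s$ has no further restriction. In problem $\mathrm{MCAP}^n$, each developer has only one partner. Three conventions are used throughout.

- A *grouping* is a partition of $V$ into groups of at most $T$ nodes. It *keeps* the edges that lie inside groups. We write $\nu(G)$ for the largest number of edges that a grouping can keep.
- Fixed pairs correspond to groups, so the optimum of $\mathrm{MCAP}^n$ is $2\nu(G)$.
- Thus $\rho(T)$ is the supremum of $W/(2\nu(G))$ over all graphs with an edge and all solutions of $\mathrm{MCAP}^s$.

We record the standard rounding argument of §1.1, allowing $r$ developers per module. Give each developer $x$ an independent uniform time $\theta_x\in[0,1]$, and give each module to its earliest developer. The sets $X_x$ of modules received by the developers form the *random-order grouping*.

**Lemma 1.** *The random-order grouping keeps an edge of commonality $c$ with probability $c/(2r-c)$.*

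**Proof.** The two modules have $2r-c$ developers in all. The edge is kept exactly when the earliest of them is common to both modules. □

### 2.1. Examples and Insights

Dawande et al. (2008) show that $\rho(2)=\frac32$. They also note that a cycle of length four has optima 5 and 4 when $T=3$. Indeed, on the cycle $1,2,3,4$, developers with module sets $\{1,2,3\}$, $\{2,3,4\}$, and $\{4,1\}$ achieve $W=5$, whereas $\nu=2$. Hence $\rho(3)\ge\frac54$.

For $T=4$, take the complete graph on six modules and three developers. Give two modules to each pair of developers. Then $W=18$ and $\nu=7$, so $\rho(4)\ge\frac97$.

**Remark 1.** By Theorem 1 below, $\rho(3)$ is smaller than both $\rho(2)$ and $\rho(4)$. The worst-case gain is therefore not monotone in the permitted load.

## 3. A Tight Bound for $T=3$

**Theorem 1.** *We have $\rho(3)=\frac54$. That is, when $T=3$, pair splitting raises the maximum commonality of an unweighted graph by at most 25%, and this gain is attained.*

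The proof is an induction that deletes a few modules at a time. For the induction to work, single edges must receive extra weight.

### 3.1. A Stronger Statement

A *piece* is one of the following graphs:

- a *triangle*, of weight 6;
- a *fork*, which is a two-edge path with a *center* and two *ends*, of weight 4;
- a *link*, which is a single edge, of weight 3.

A *system* is a finite list of pieces, possibly with repetitions, in which each node lies in at most two pieces. Its graph $G$ is the simple graph formed by their union, and $\Phi$ is their total weight.

A *twist* is a pair of forks that share an edge and have different centers. A *ring* is a component consisting only of links, with every node in two links. Its length is its number of nodes. Its *penalty* is 2 if the length is 4, is 1 if the length is 2 or 7, and is 0 otherwise.

**Lemma 2.** *Let $T=3$. If a system has no twist and its rings have total penalty $\Pi$, then $5\nu(G)\ge\Phi-\Pi$.*

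**Proof of Theorem 1, assuming Lemma 2.** Consider an assignment of commonality $W$. For each developer, take the subgraph induced by that developer's modules and discard its isolated nodes. The nonempty subgraphs form a system whose pieces have $W$ edges in total.

A twist consists of forks $a\text{–}p\text{–}q$ and $p\text{–}q\text{–}b$, with $a\ne b$ because the pieces are induced. No fork belongs to two twists, since its center lies in at most two pieces. Replace each twist by the links $ap,pq,qb$. The resulting system has the same graph and no twist.

Its weight exceeds $2W$ by the number of original links plus the number of replaced twists. Every ring contains at least one of these objects, and a ring of length 4 contains at least two. Hence $\Phi-\Pi\ge2W$, and Lemma 2 gives $W\le\frac54\cdot2\nu(G)$. Tightness was shown in §2.1. □

### 3.2. Deletions and Circuits

A ring of length $\ell$ has $\nu\ge\ell-\lceil\ell/3\rceil$. Five times this number is at least $3\ell$, except for $\ell=2,4,7$, where the shortfall equals the penalty. Thus rings satisfy Lemma 2.

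Suppose that the lemma is false. Call a counterexample *minimal* if it has the fewest nodes and, subject to this, the fewest forks. A minimal counterexample is connected, is not a ring, and satisfies $5\nu(G)<\Phi$. Everything proved below holds for every minimal counterexample.

Deleting a node changes each piece that contains it. We call the decrease in weight the *cost* of the node in that piece.

| Deleted node | Effect on the piece | Cost |
|---|---|---|
| Node of a triangle | Converted into a link | 3 |
| End of a fork | Converted into a link | 1 |
| Center of a fork | Disappears | 4 |
| Node of a link | Disappears | 3 |

A piece that loses two or more nodes disappears. Nodes left in no piece are discarded. Deletion creates no twist.

The *value* of a node set $S$ is $\nu(G[S])$. Its *loss* is the decrease in $\Phi$ when $S$ is deleted. Its *surplus* is five times its value minus its loss. We call a nonempty set $S$ *reducing* if its surplus is at least the total penalty of the remaining system. No set is reducing, since Lemma 2 for the remaining system would then give $5\nu(G)\ge\Phi$.

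To track new rings, define a *circuit* $Z$ to be a cyclic sequence of $\ell\in\{2,4,7\}$ distinct nodes, together with $\ell$ distinct pieces that supply the successive edges. Each of these pieces other than a link has a third node, its *tip*, and we require the tips to be distinct. Both pieces at any of the $\ell$ nodes belong to $Z$, so the tips lie off the cycle. As a node set, $Z$ does not include its tips.

The tip of a triangle is *heavy* and has cost 3. The tip of a fork is *light* and has cost 1. The pieces of $Z$ weigh $3\ell$ plus the costs of the tips. A deletion *closes* $Z$ if it turns $Z$ into a ring.

In every set that we delete, each node has a neighbor in the set. Each deleted node therefore converts at most one piece. Consequently, every new ring with positive penalty comes from a circuit with at least one tip. All tips of that circuit are deleted, and different rings use different tips.

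**Lemma 3.** *Let $Z$ be a circuit of length $\ell\in\{4,7\}$, and put $v=2(\ell-1)/3$, so that $3\ell\le5v+2$.*

*(a) $Z$ together with any two tips has value at least $v+2$.*

*(b) $Z$ together with $h\in\{1,2,3\}$ heavy tips has value at least $v+h+1$.*

**Proof.** A path on $\ell-1$ nodes has value at least $v$.

(a) Choose neighbors $x,x'$ of the two tips on the cycle. If $x=x'$, group this node with both tips, leaving a path on $\ell-1$ nodes. Otherwise, some four consecutive nodes split into two adjacent pairs, one containing $x$ and the other $x'$. Each pair keeps two edges together with its tip, and the remaining $\ell-4$ nodes keep $v-2$.

(b) One triangle keeps three edges and leaves a path on $\ell-2$ nodes, which keeps $v-1$. A second heavy tip is adjacent to an end of this path or to two consecutive nodes of it. It therefore extends the path to $\ell-1$ nodes.

If $h=3$, two of the triangles are disjoint, which settles $\ell=4$. For $\ell=7$, three nodes of the cycle remain. Either they form a path, or they form an adjacent pair and a single node. In the latter case, the third tip is adjacent to one of them. In both cases, two more edges can be kept. □

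### 3.3. Proof of Lemma 2

Steps 1–5 exclude local configurations. Steps 6 and 7 obtain a contradiction by counting. For $\ell\in\{4,7\}$, we use $v$ and the value bounds of Lemma 3 without further mention.

**Step 1.** *No circuit has exactly one tip, or exactly two tips of which one is heavy and one is light.*

Suppose that the only tip $g$ is heavy, and delete $Z\cup\{g\}$. The pieces of $Z$ weigh $3\ell+3$. The value is 3 if $\ell=2$, and at least $v+2$ otherwise. Thus five times the value exceeds this weight by at least 5. The other piece at $g$, if any, either disappears at cost at most 4, or is converted at cost at most 3 and creates a penalty of at most 2. The set is reducing.

Suppose that the only tip is light and $\ell\in\{4,7\}$. Delete all of $Z$ except the center of its fork. The value is at least $v$, and the loss is $3\ell-2\le5v$. Only the fork is converted, and its center is left in just one piece. No ring appears, so the set is reducing.

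Suppose that the only tip is light and $\ell=2$. The pieces are a fork $q\text{–}p\text{–}g$ and a link $pq$. The surplus of $\{p,q,g\}$ is at least 3 minus the cost of $g$ in its other piece, if any. This set is reducing if $g$ has no other piece or is an end of another fork. It is also reducing if the other piece is a link or a triangle, because circuits with a single heavy tip have been excluded. Hence $g$ is the center of another fork.

Now delete only $p,q$, and replace that other fork by its two edges as links. This keeps one edge and lowers $\Phi$ by 5. By minimality, the new connected system must be a ring with positive penalty, necessarily of length 4 or 7. Then $G$ has a spanning path on 6 or 9 nodes. So $5\nu(G)$ is at least 20 or 30, whereas $\Phi$ is 17 or 26, a contradiction.

From now on, a deletion that converts at most one piece closes no circuit.

Finally, suppose that $Z$ has one heavy tip and one light tip. Delete $Z$ and the heavy tip. The loss is at most $3\ell+8$. This is 14 against value 3 when $\ell=2$, and at most $5v+10$ against value $v+2$ otherwise. The set is reducing.

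**Step 2.** *No circuit has exactly two tips that lie in a common piece.*

Let the tips be $g,g'$ and the common piece be $D$. By Step 1, both tips are heavy or both are light.

If $\ell\in\{4,7\}$, delete $Z\cup\{g,g'\}$. No piece is converted. With heavy tips, the loss is at most $3\ell+12\le5v+14$ and the value is at least $v+3$. With light tips, the loss is at most $3\ell+8\le5v+10$ and the value is at least $v+2$.

Let $\ell=2$ and $Z=\{p,q\}$. With heavy tips, choose $g$ to have cost at most 3 in $D$. Then $\{g,p,q\}$ has value 3 and loss at most 15. With light tips, the two forks have the same center, say $p$, because there is no twist. If $D$ is a fork, choose $g$ to be one of its ends. Then $\{g,p,q\}$ has value at least 2 and loss 9. Otherwise $g,g'$ are adjacent, and $\{g,g',p\}$ has value 3 and loss at most 14.

Each of these deletions converts at most one piece, so each set is reducing.

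**Step 3.** *(a) The ends of a fork are nonadjacent. (b) If an end $y$ of a fork with center $c$ lies in a link $yb$, then $b$ is neither equal nor adjacent to $c$.*

If (a) fails, the three nodes of the fork have value 3 and loss at most $4+6+4$. At most one piece is converted, so they form a reducing set.

In (b), $b=c$ would give a circuit with one tip. If $b$ is adjacent to $c$, then by (a) a third piece contains $bc$. The set $\{c,y,b\}$ meets only these three pieces, all of which disappear. It has value 3 and loss at most 13, so it is reducing.

**Step 4.** *Let $S$ be the node set of one piece, or of two links with exactly one common node. If these pieces have $e$ edges, then the loss of $S$ exceeds $5e$.*

Otherwise $S$ has nonnegative surplus, so it closes a circuit $Z$. By Step 1, it closes only one.

For two links, the tips must be the two outer nodes. They cannot both be heavy, since the loss would be 12. By Step 1, both are light. The surplus is then at least 2, so $S$ is reducing.

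For one piece, Steps 1 and 2 show that $Z$ has three tips. Hence $\ell\in\{4,7\}$, and the whole system consists of this piece and the pieces of $Z$. Let $h$ tips be heavy.

If the piece is a triangle, then $\Phi\le5v+11+2h$. Also $\nu(G)\ge v+3$, and $\nu(G)\ge v+4$ when $h=3$. Thus $5\nu(G)\ge\Phi$.

If the piece is a fork, its loss is $7+2h\le10$, so $h\le1$. Now $\Phi=3\ell+7+2h$ and $\nu(G)\ge v+2$. This gives $5\nu(G)\ge\Phi$ unless $\ell=4$ and $h=1$, when $\Phi=21$. In that case, write the cycle as $x,x',y',y$, its triangle as $\{g,x,x'\}$, and its light tips as $u,u'$. One of the following groupings keeps five edges.

- If $g$ is an end of the fork on $S$, use $\{g,x,x'\}$, $\{y,y'\}$, and $\{u,u'\}$.
- If a light tip, say $u$, is adjacent to $y$ or $y'$, use $\{g,x,x'\}$ and $\{u,y,y'\}$.
- Otherwise $g$ is the center of the fork on $S$, and the two forks of $Z$ have centers $x$ and $x'$. Name the tips so that $ux$ and $u'x'$ are edges. Use $\{g,u,x\}$ and $\{u',x',y'\}$.

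This proves Step 4.

The *outer cost* of a node of a piece is its cost in its other piece, or 0 if there is none. The loss of a set in Step 4 is at most the weight of its pieces plus the relevant outer costs, unless another fork has both ends in the set.

Step 3(a) excludes this exception for a link or a triangle. For two links, the exception gives loss 10, contrary to Step 4. For a fork, it means that another fork has the same ends. We call two such forks *twins*. We obtain four properties.

**(P1)** The outer costs of a link sum to at least 3.

**(P2)** For two links with exactly one common node, the outer costs of the other two nodes sum to at least 5.

**(P3)** The outer costs of a triangle sum to at least 10. Hence each is at least 3, and some node of the triangle is the center of a fork.

**(P4)** The outer costs of a fork without a twin sum to at least 7.

**Step 5.** *There are no twins.*

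Suppose that two forks have ends $p,q$ and centers $a,b$. By Step 4, $a\ne b$, and both centers have outer cost at least 3. They are nonadjacent, since otherwise $\{a,b,p\}$ has value 3, has loss at most 14, and converts no piece. By symmetry, three cases remain.

*Case 1: $b$ is the center of another fork, with ends $z,z'$.* Replace the two forks centered at $b$ by $p\text{–}b\text{–}z$ and $q\text{–}b\text{–}z'$. The graph and $\Phi$ are unchanged. No twist appears, because both pieces at $b$ have center $b$. We obtain another minimal counterexample, in which $\{p,a,q\}$ has loss at most $4+1+1+4=10$. This contradicts Step 4.

*Case 2: $b$ lies in a link.* Replace the twins by links $ap,pq,qb$, and call the new graph $G'$. The new system has fewer forks and weight $\Phi+1$. If it is a ring, its length is at least 5, so its penalty is at most 1. Minimality gives $5\nu(G')\ge\Phi$.

It remains to show that $\nu(G)\ge\nu(G')$. The only new edge is $pq$. If the group containing this edge is $\{a,p,q\}$ or $\{b,p,q\}$, it keeps two edges in both graphs. Any other group containing $p,q$ keeps one edge in $G'$. In that case, form the group $\{p,b,q\}$, which keeps two edges in $G$. Removing $b$ from its former group loses at most its original link.

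*Case 3: both $a$ and $b$ lie in triangles.* Let the triangle at $b$ be $\{b,t,t'\}$, and delete it together with $\{p,a,q\}$. The value is at least 5. By (P3), none of $a,t,t'$ is an end of a fork, so the loss is at most $8+6+3+4+4=25$.

Some circuit must therefore be closed. Its tips are among $a,t,t'$, so they are all heavy. By Step 1, we may assume that $t$ is a tip. The triangle of the circuit with tip $t$ then meets only links and triangles, contrary to (P3).

**Step 6.** *Counting the ends of forks.*

There is at least one fork. Otherwise (P3) excludes triangles, and the system is a path of links, contrary to (P1) or (P2).

Call an end $y$ of a fork *cheap* if its outer cost is at most 1. By (P3), no end lies in a triangle. By (P1)–(P3), an end that is not cheap has one of the following types. In each type, $c'$ denotes the center of a fork.

- **A:** $y=c'$.
- **B:** There is a link $yc'$.
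- **C:** There are links $yb$ and $bc'$.
- **D:** There are a link $yb$ and a triangle $\{b,c',t\}$, and $t$ lies in no link.
- **E:** There are a link $yb$ and a triangle $\{b,c',t\}$, and $t$ lies in a link.

An end of type A, B, C, or D is *dear*, and it *points to* the fork with center $c'$. If type D offers two choices of $c'$, fix one. At most one end points to any fork, because the other piece at $c'$ lets us trace the configuration uniquely back to $y$.

We claim that every fork $F$ has a dear end. Otherwise, $F$ has $j$ ends of type E and $2-j$ cheap ends. Delete the nodes of $F$ and of the triangles belonging to its type E ends.

These triangles are equal or disjoint, since none of their nodes lies in a second triangle. They avoid $F$ by (P3) and Step 3(b). Let $k\le j$ be the number of distinct triangles. Each of them disappears, together with the two links and the fork that it meets, for a loss of at most 16. The remaining loss is at most 4 for $F$, 4 at its center, and 1 at each cheap end. The surplus is therefore at least
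$$5(2+3k)-16k-(10-j)=j-k\ge0.$$
The only possible tips of a closed circuit are the center and the cheap ends of $F$. By (P4), $j\ge1$, so there are at most two such nodes. Steps 1 and 2 show that the set is reducing. This proves the claim.

It follows that each fork has exactly one dear end, and that every fork is pointed to.

By (P3), every triangle contains the center of a fork. That fork is pointed to by an end of type D through this triangle. Exactly one node of the triangle therefore lies in a link. Since only one end reaches the triangle, only one of its nodes is a center. By (P3), its third node lies in a second triangle.

In particular, type E does not occur. Each fork has one dear end and one cheap end.

**Step 7.** *The final contradiction.*

A fork pointed to by an end of type A has outer costs summing to at most $1+1+4$, contrary to (P4).

Suppose that an end $y$ of type B points to a fork with center $c'$, dear end $y'$, and cheap end $z'$. By Step 3(b), $y\notin\{y',z'\}$. Replace this fork and the link $yc'$ by the fork $y\text{–}c'\text{–}z'$ and the link $c'y'$. No twist appears, since $c'$ lies in only one fork. We obtain another minimal counterexample, whose new fork has outer costs summing to at most $1+3+1$. This again contradicts (P4).

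Thus all dear ends have type C or D. By Step 3(b), no end points to its own fork.

If there is no triangle, follow the pointers around a cycle of $k$ forks. For each fork, delete its center, its dear end $y$, and the next node $b$. These nodes form $k$ disjoint three-node paths, so the value is at least $2k$. Exactly $k$ forks and $2k$ links disappear, and nothing is converted. The loss is $10k$, so the set is reducing.

Otherwise, take a fork $F$ with center $c$, cheap end $z$, and dear end $y$ of type D. Let its link be $yb$ and its triangle be $\{b,c',t\}$. The six nodes $c,y,z,b,c',t$ are distinct and have value at least 5.

Deleting them removes $F$, the link, the triangle, and the fork centered at $c'$, which weigh 17 in all. The other pieces at $c,t,z$ lose at most $3+3+1$. The loss is at most 24, so some circuit $Z$ is closed. Its tips are among $c,z,t$, and Steps 1 and 2 force $t$ to be a tip.

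Consider the triangle of $Z$ with tip $t$. By Step 6, one of its nodes on $Z$ is the center of a fork. The other is joined by a link to the dear end that points to this fork. Both pieces at every node of $Z$ belong to $Z$. Hence $Z$ contains both the fork of that dear end and the fork to which it points, and these forks are different.

However, the other pieces at $c$ and $t$ are links or triangles. Only $z$ can be a light tip, so $Z$ contains at most one fork. This contradiction proves Lemma 2. □

## 4. The Ratio for a General Load

### 4.1. An Upper Bound

**Theorem 2.** *For every $T\ge3$,*
$$\rho(T)\le\frac32-\frac{45}{4032T+105}\le\frac32-\frac1{91T}.$$

The random-order grouping leaves spare capacity in the groups of late developers, and we use it to merge groups. Merging can fail when three developers share many modules. A second grouping handles such triples.

**Proof.** Fix an assignment. Let $m_{xy}$ be the number of modules assigned to developers $x$ and $y$.

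The endpoints of an edge of commonality 1 have developer pairs $\{u,v\}$ and $\{v,w\}$. Call $\{u,v,w\}$ the *triple* of the edge and $v$ its *pivot*. The *modules of a triple* are those with both developers in it. Their number is
$$s=m_{uv}+m_{vw}+m_{uw}\le3T/2.$$

Scan the triples in nonincreasing order of $s$. Select a triple if it shares no module with a previously selected triple. Among the edges of commonality 1, let $W_1$ have a selected triple and $W_0$ an unselected triple. Let $W_2$ edges have commonality 2. Then $W=W_0+W_1+2W_2$.

*Grouping A.* If a selected triple has $s\le T$, make its modules one group. If $s=T+d$ with $1\le d\le T/2$, split them uniformly at random into groups of sizes $T$ and $d$. Leave all other modules as singletons.

When a triple is split, two given modules are separated with probability $2Td/(s(s-1))$. Since $Td\le2s^2/9$, this is at most $\frac8{15}$ for $s\ge6$. The remaining cases are $(T,d)=(3,1)$ and $(4,1)$, with probabilities $\frac12$ and $\frac25$. Therefore
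$$\nu(G)\ge\tfrac7{15}W_1.\tag{1}$$

*Grouping B.* Form the multigraph whose vertices are the developers and whose edges are the modules. Shannon (1949) proved that a loopless multigraph of maximum degree at most $T$ has a proper edge coloring with $\lfloor3T/2\rfloor$ colors. Fix such a coloring.

Take the random-order grouping and, independently, a uniformly random color. For each module of that color, with developers $x,y$, merge $X_x$ and $X_y$ if their union has at most $T$ modules. A color class is a matching, so the result is a grouping.

Every edge of commonality 2 is kept. An edge of commonality 1 is kept whenever its pivot is earliest in its triple, which has probability $\frac13$. We show that an edge with an unselected triple has a further chance of at least
$$\gamma=\frac5{576T}.$$

Write its triple as $\{x,y,z\}$, where $m_{xy}\ge1$ and a selected triple $\{x,y,z'\}$ has at least as many modules. Name $x,y$ so that $x$ is not the pivot. For each developer $u\ne x,y$, put $\mu_u=m_{xu}+m_{yu}$. Let $U$ be the set of developers other than $x,y,z,z'$, and put $R=\sum_{u\in U}\mu_u$.

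The loads of $x$ and $y$ give $2m_{xy}+\mu_z+\mu_{z'}+R\le2T$. Since $\mu_{z'}\ge\mu_z$,
$$m_{xy}+\mu_z+R/2\le T.\tag{2}$$

Consider the event
$$\theta_{z'}<\theta_x<\theta_y<\theta_z
\quad\text{and}\quad
\sum_{u\in U:\ \theta_u>\theta_x}\mu_u\le R/2.\tag{3}$$
On this event, the pivot is not earliest in its triple, and both endpoints of the edge lie in $X_x\cup X_y$. Modules shared with $z'$ go to $z'$. A module shared with $u\in U$ can lie in $X_x\cup X_y$ only if $\theta_u>\theta_x$. By (2), the union has at most $T$ modules.

Let $f(t)$ be the probability that $\sum_{u\in U:\,\theta_u>t}\mu_u\le R/2$. At least one of the sums over $\theta_u>t$ and over $\theta_u<t$ is at most $R/2$. Reversing time therefore gives $f(t)+f(1-t)\ge1$.

Given $\theta_x=t$, the ordering in (3) has probability $g(t)=t(1-t)^2/2$ and is independent of the times in $U$. For $t\ge\frac12$, we have $g(1-t)\ge g(t)$. Hence (3) has probability
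$$\int_0^1g(t)f(t)\,dt\ge\int_{1/2}^1g(t)\,dt=\frac5{384}.$$
Independently, the chosen color occurs between $x$ and $y$ with probability at least $2/(3T)$. This establishes the further chance $\gamma$, and so
$$\nu(G)\ge\left(\tfrac13+\gamma\right)W_0+\tfrac13W_1+W_2.\tag{4}$$

Add $15\gamma/7$ times (1) to (4). Since $\gamma\le\frac16$, we obtain $(1+15\gamma/7)\,\nu(G)\ge(\frac13+\gamma)W$. Thus
$$\frac{W}{2\nu(G)}\le\frac32-\frac{9\gamma}{7+21\gamma}=\frac32-\frac{45}{4032T+105}.$$
Finally, $4032T+105\le45\cdot91T$ for $T\ge3$. □

**Remark 2.** The proof bounds the probability of keeping each edge separately. Theorem 2 therefore also holds when the edges have arbitrary nonnegative weights.

### 4.2. A Lower Bound of the Same Order

**Theorem 3.** *For every $T\ge3$, $\rho(T)\ge\frac32-\frac{39}{T}$.*

**Proof.** Let the developers be the vertices of $K_{T+1}$ and the modules be its edges. Two modules are related when they share a vertex. Assigning each module to its two endpoints gives
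$$W=(T+1)\binom T2=3\binom{T+1}3.$$

Consider any grouping, and view each group as a subgraph of $K_{T+1}$ with at most $T$ edges. Decompose each group into stars by repeatedly removing all remaining edges at a vertex of maximum remaining degree. Say that this vertex *owns* those edges. Within a group, the star sizes are nonincreasing.

Let $m_x$ be the total number of edges owned by $x$, over all groups. Two edges with the same owner determine a triangle, and each triangle contains at most one such pair. Hence
$$\sum_x\binom{m_x}2\le\binom{T+1}3.\tag{5}$$

Take an edge in a star of size $n$. At each endpoint, count the incident edges that lie in earlier stars of the same group, and let $k$ be the larger count. Charge the edge $(n-1)/2+2k$. The total charge is at least the number of related pairs kept.

The endpoint attaining $k$ is not the center of an earlier star, so its $k$ edges belong to distinct stars. When the $i$th last of these stars was removed, the endpoint had degree at least $i$. That star therefore has at least $\max\{n,i\}$ edges. Summing over $i$ gives
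$$T\ge kn,\qquad\text{and}\qquad T\ge(k^2+n^2)/2\ \text{ if }n\le k.$$

We claim that every $m\ge n$ satisfies
$$m(4k+n-m)/2\le17T/4.\tag{6}$$
If $n\ge4k$, the left side is largest at $m=n$, where it equals $2kn\le2T$. Otherwise, it is at most $(4k+n)^2/8$. For $k\le n<4k$, this is at most $7kn/2\le7T/2$. For $n<k$, it is at most $17(k^2+n^2)/8\le17T/4$.

By (6), an edge owned by $x$ has charge at most $(m_x-1)/2+17T/(4m_x)$. Summing and using (5),
$$\nu(G)\le\binom{T+1}3+\frac{17}4T(T+1).$$
Therefore
$$\frac W{2\nu(G)}\ge\frac32\cdot\frac{T-1}{T+49/2}>\frac32-\frac{39}T.\qquad\square$$

**Corollary 1.** *We have $\rho(T)=\frac32$ only for $T=2$. As $T\to\infty$, $\frac32-\rho(T)=\Theta(1/T)$.*

## 5. Teams of More Than Two Developers

Suppose that each module needs $r$ distinct developers. Commonality and the load bound are defined as before. With fixed, disjoint teams, the optimum is $r\nu(G)$. The upper bound below is immediate from the known Lemma 1, and the work lies in showing that it is sharp.

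**Theorem 4.** *For each $r\ge2$, the supremum of $W/(r\nu(G))$ over all graphs with an edge, all load bounds $T$, and all assignments is $2-\frac1r$.*

**Proof.** Lemma 1 gives $\nu(G)\ge W/(2r-1)$.

For the lower bound, take $N$ developers and one module for each $r$-subset of them. Relate two modules when they intersect, and put $T=\binom{N-1}{r-1}$. There are $NT/r$ modules, and the natural assignment has $W=N\binom T2$.

Fix $\varepsilon>0$, let $N\to\infty$, and consider any grouping. Call a developer *busy* in a group if it belongs to more than $\varepsilon T$ modules of that group. We divide the kept edges into three classes.

First, consider kept edges whose endpoints share a developer that is not busy in their group. Each of the $NT$ developer–module incidences gives at most $\varepsilon T$ such neighbors. There are thus at most $\varepsilon NT^2/2$ of these edges.

Second, consider kept edges at a module with two or more developers that are busy in its group. Each group has at most $r/\varepsilon$ busy developers, and at most $N/(r\varepsilon)$ groups have any. Two developers share $T(r-1)/(N-1)$ modules. There are therefore $O(T)$ such modules, and they lie on $O(T^2)$ kept edges.

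For the remaining edges, label each module with one of its developers, choosing a busy one when possible. Each remaining kept edge joins two modules with the same label. Let $m_1\ge\dots\ge m_N$ be the numbers of modules with each label, and put $a_i=\binom{N-i}{r-1}$.

Any $k$ developers meet exactly $\sum_{i\le k}a_i$ modules. Hence $\sum_{i\le k}m_i\le\sum_{i\le k}a_i$ for every $k$. Both sequences are nonnegative and nonincreasing, so summation by parts gives
$$\sum_i m_i^2\le\sum_i m_ia_i\le\sum_i a_i^2=(1+o(1))\frac{NT^2}{2r-1}.$$
The third class has at most $\frac12\sum_i m_i^2$ edges. Altogether,
$$\nu(G)\le\left(\frac1{2r-1}+\varepsilon+o(1)\right)\frac{NT^2}2.$$
Since $W=(1+o(1))NT^2/2$ and $\varepsilon$ is arbitrary, the result follows. □

## 6. Conclusions and Future Research Directions

The worst-case gain from pair splitting depends on the permitted load. It is 50% for $T=2$ and 25% for $T=3$. For each larger $T$, it is bounded away from 50% by an amount of order $1/T$. For a manager, this means that fixed pairs can always retain 80% of the best commonality when each developer takes at most three modules. No fraction above two thirds can be guaranteed for all large loads.

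Several questions remain open.

- We have not determined $\rho(T)$ for any $T\ge4$. The first case is whether the lower bound $\rho(4)\ge\frac97$ is exact.
- The constants in Theorems 2 and 3 are far apart. We do not know whether $T(\frac32-\rho(T))$ converges.
- The proof of Theorem 1 treats all edges as equally important. We do not know whether the factor $\frac54$ holds for arbitrary nonnegative edge weights.
- For $r\ge3$, Theorem 4 gives the supremum over all loads but does not determine how the ratio depends on $T$.
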